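# Smooth and Almost Degenerate Solutions of an Order-Statistic Identity for the Exponential Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aleksić, Džamić, Milošević and Obradović (2026) showed that, for $1\le j<k<(n+j)/2$, an identity between the order statistics $X_{(k-j;n)}$ and $X_{(k;n)}$ characterizes the exponential distribution among analytic densities that are positive at the origin. We show that this identity has a non-exponential solution whose density is infinitely differentiable on the whole line, and hence flat at the origin, if $\prod_{i=1}^j(n-k+i)>k^k/(k-j)^{k-j}$. No such solution exists if the inequality is reversed. Equality occurs only for $(j,k,n)=(1,2,5)$, which we leave open. We also prove that, as $n/k\to\infty$, the infimum of the coefficient of variation over all solutions with finite variance is asymptotic to $1/\log(n/k)$, and that smooth solutions attain this rate.

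## 1 Introduction

The order statistics of an exponential sample $X_1,\dots,X_n$ satisfy

$$X_{(k;n)}\overset d=\sum_{i=n-k+1}^n\frac{X_i}{i},\qquad 1\le k\le n. \tag{1}$$

Converses of (1) have a long history. Ahsanullah and Rahman (1972) obtained one by requiring it for every $k$, and Huang (1974) observed that one value of $k$ need not be enough. Arnold and Villaseñor (2013) treated $k=n=2$ by expanding the density in a Maclaurin series. Their method was extended to $k=n$ by Yanev and Chakraborty (2016), and to general $k$ by Milošević and Obradović (2016).

The most recent step concerns the identity

$$X_{(k-j;n)}+\sum_{i=1}^j\frac{X_{0i}}{n-k+i}\overset d=X_{(k;n)},\qquad 1\le j<k\le n, \tag{2}$$

where $X_1,\dots,X_n,X_{01},\dots,X_{0j}$ are independent with distribution function $F$. We call $F$ a *solution* if $F(0)=0$ and (2) holds. Aleksić et al. (2026) proved that, for $k<(n+j)/2$, a solution is exponential if its density $f$ is the sum of its Maclaurin series on $(0,\infty)$ and $f(0)>0$. The case $j=1$ goes back to Milošević and Obradović (2016).

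That proof works with the derivatives of $f$ at the origin. We ask whether it can miss a smooth solution because all these derivatives vanish, and how far from the exponential distribution a solution can be. Put

$$\Delta=\sum_{i=1}^j\log(n-k+i)+(k-j)\log(k-j)-k\log k .$$

**Theorem 1.** *Let $1\le j<k\le n$.*

*(a) If $\Delta>0$, there is a solution $F\in C^\infty(\mathbb R)$ whose moment generating function is finite everywhere and which satisfies $-\log F(x)\sim x^{-\gamma}$ as $x\downarrow0$. Here $\gamma=1/\theta-1$, and $\theta$ is the unique root in $(0,1)$ of*

$$(k-j)^\theta+\sum_{i=1}^j(n-k+i)^{\theta-1}=k^\theta .$$

*(b) If $\Delta<0$, no solution belongs to $C^\infty(\mathbb R)$.*

*(c) $\Delta=0$ only for $(j,k,n)=(1,2,5)$.*

Since $k^j<k^k/(k-j)^{k-j}<(ek)^j$, we have $\Delta>0$ whenever $n-k+1\ge ek$. Moreover, $\Delta>0$ forces $k<(n+j)/2$, so all our examples lie in the range treated by Aleksić et al. The smallest one solves $X_{(1;6)}+X_{01}/5\overset d=X_{(2;6)}$.

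When $\Delta>0$, the condition $f(0)>0$ can be deleted from their theorem (Remark 1). Theorem 1 shows that, in the resulting statement, analyticity cannot be weakened to infinite differentiability. The next theorem shows that the failure can be severe. Recall that every exponential distribution has coefficient of variation 1.

**Theorem 2.** *Let $v(j,k,n)$ be the infimum of the coefficient of variation over all solutions with finite variance. Along every sequence of triples with $1\le j<k$ and $n/k\to\infty$,*

$$v(j,k,n)\sim\frac1{\log(n/k)} .$$

*The solutions in Theorem 1(a) can be chosen to attain this asymptotic value. After a change of scale they satisfy $\log(n/k)\,(X-1)\to\mathcal E(1)$ in distribution.*

We obtain the solutions by monotone iteration between two barriers. This is a standard device for recursive distributional equations (Aldous and Bandyopadhyay, 2005) and for travelling waves (Weinberger, 1982). Left tails of the form $\exp(-x^{-\gamma})$ are familiar from the Böttcher case of branching processes (Biggins and Bingham, 1993). Gaining derivatives from the convolution in a fixed-point equation is also a known idea (e.g. Fill and Janson, 2000). Here the main work lies in finding the barriers, and in proving regularity although the distribution function of $X_{(k;n)}$ behaves like $F^k$ at the origin.

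Sections 2 and 3 contain the proofs, and Section 4 discusses the consequences for testing.

## 2 Proof of Theorem 1

Subsection 2.1 rewrites (2) as a fixed-point equation, Subsection 2.2 constructs the barriers, and Subsection 2.3 completes the proof. Positive constants $c,C$ may depend on $(j,k,n)$ and on parameters already fixed, and may change from line to line.

### 2.1 Preliminaries

Write $a=k-j$ and $m=n-k$. Let $b_0=1$, $w_0=a$, and $b_i=m+i$, $w_i=1$ for $1\le i\le j$. Put $b=b_j$, $\Pi=\prod_{i=1}^jb_i$ and $\eta=\sum_{i=1}^j1/b_i$. Finally, let

$$Z_0=X_{(a;n)},\qquad Z_i=X_{0i},\qquad V=\sum_{i=1}^j\frac{Z_i}{b_i},\qquad W=Z_0+V .$$

The distribution function of $X_{(r;n)}$ is $G_r(F)$, where $G_r(u)=\sum_{i\ge r}\binom niu^i(1-u)^{n-i}$. We have $u^r\le G_r(u)\le\binom nru^r$ and $G_r(u)=\binom nru^r(1+O(u))$. With $g_r=G_r'$,

$$\frac{rG_r(u)}{ug_r(u)}=\sum_{i\ge0}\frac{\binom n{r+i}}{\binom nr}\Big(\frac u{1-u}\Big)^i .$$

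The coefficients are nonincreasing in $r$, so on $(0,1)$

$$\frac{g_k(u)}{G_k(u)}\le\frac ku,\qquad \frac{g_a(u)}{G_a(u)}\le\frac ak\,\frac{g_k(u)}{G_k(u)} . \tag{3}$$

For a distribution function $F$ with $F(0)=0$, define

$$TF(x)=G_k^{-1}\big(\mathbb P(W\le x)\big).$$

The solutions are the fixed points of $T$. The map $T$ preserves pointwise order, is weakly continuous and commutes with changes of scale. It turns a shift by $\sigma$ into a shift by $(1+\eta)\sigma$.

Each endpoint $x_*$ of the support of a solution satisfies $x_*=(1+\eta)x_*$. Hence every solution has $0<F<1$ on $(0,\infty)$.

Near the origin we use a homogeneous version of $T$. For a nondecreasing right-continuous $H$ on $[0,\infty)$ with $H(0)=0$, let

$$\big(T_0H(x)\big)^k=\frac{\binom na}{\binom nk}\int\mathbf 1\Big\{\sum_{i=0}^j\frac{z_i}{b_i}\le x\Big\}\prod_{i=0}^jdH^{w_i}(z_i).$$

The value $T_0H(x)$ depends only on the restriction of $H$ to $[0,bx]$. The map $T_0$ preserves order, commutes with changes of scale and satisfies $T_0(cH)=cT_0H$. It is continuous under pointwise convergence to a continuous limit. The estimates for $G_r$ give

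$$G_k(TF)\le\binom nk(T_0F)^k,\qquad TF(x)=T_0F(x)\big(1+O(F(bx))\big)\ \text{ as }F(bx)\to0. \tag{4}$$

**Lemma 1.** *For $\alpha>0$ we have $T_0x^\alpha=e^{\psi(\alpha)/k}x^\alpha$, where $\psi(1)=0$, $\psi'>\Delta$, and $\psi'(\alpha)\to\Delta$ as $\alpha\to\infty$.*

*Proof.* Dirichlet's integral gives

$$e^{\psi(\alpha)}=\frac{k!}{a!}\,\Pi^{\alpha-1}\frac{\Gamma(a\alpha+1)\Gamma(\alpha+1)^j}{\Gamma(k\alpha+1)} .$$

Thus $\psi(1)=0$ and $\psi'(\alpha)=\Delta+a\phi(a\alpha)+j\phi(\alpha)-k\phi(k\alpha)$, where $\phi(x)=\Gamma'(x+1)/\Gamma(x+1)-\log x$. The function $\phi$ tends to 0 at infinity. It is decreasing, because $\phi'(x)=\sum_{l\ge1}(x+l)^{-2}-1/x<0$. As $a+j=k$, the claims follow. ∎

**Lemma 2.** *Let $\Delta>0$. Then $\theta$ is well defined. Put $t_0=(a/k)^\theta$, $t_i=(b_i/k)^\theta$ for $1\le i\le j$, and*

$$\Sigma=\Big\{s\in(0,\infty)^{j+1}:\sum_{i=0}^j\frac{s_i}{b_i}\le1\Big\},\qquad J(s)=\sum_{i=0}^jw_is_i^{-\gamma}.$$

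*Then $t\in\Sigma$, $t_0<1<t_j$, $\sum_iw_i\log t_i=\theta\Delta$, $J(t)=k$, and $J(s)\ge k+c|s-t|^2$ on $\Sigma$.*

*Proof.* The function $\chi(\theta)=(a/k)^\theta+\sum_{i\ge1}b_i^{-1}(b_i/k)^\theta$ is strictly convex, with $\chi(0)>1=\chi(1)$ and $\chi'(1)=\Delta/k>0$. So $\chi=1$ has exactly one root in $(0,1)$, and there $\sum_it_i/b_i=1$. Since $\Pi>k^j$, we have $t_j>1$. The formula for $\sum_i w_i\log t_i$ is immediate.

Next, $w_it_i^{-\gamma}=kt_i/b_i$. This gives $J(t)=k$ and $\partial_iJ(t)=-\gamma k/b_i$, whence $\nabla J(t)\cdot(s-t)\ge0$ on $\Sigma$. Finally, $J$ is strongly convex on the bounded set $\Sigma$. ∎

We also need an exponential moment. For any parent distribution $F$, let $\Xi=-\sum_{i=0}^jw_i\log F(Z_i)$. The summands are independent, and each exceeds $s$ with probability at most $\binom nae^{-s}$. Hence

$$\mathbb Ee^{\tau\Xi}\le C(1-\tau)^{-j-1},\qquad0<\tau<1, \tag{5}$$

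with $C$ independent of $F$.

### 2.2 Auxiliary results

Throughout this subsection $\Delta>0$. Then $\bar b:=m+(j+1)/2\ge\Pi^{1/j}>k\ge j+1$, and in particular $m\ge1$.

Let $\mathcal P$ be the simplex of probability vectors $p=(p_1,\dots,p_k)$. Put

$$p_0=p_{j+1}+\dots+p_k,\qquad\lambda(p)=\sum_{l=1}^k(m+l)p_l,\qquad\Phi(p)=\sum_{i=0}^jp_i\log(b_ip_i).$$

For $v\ge0$, let $\pi_v$ be the probability measure on $\mathcal P$ with density proportional to $e^{-v\lambda}$.

**Lemma 3.** *For every $v\ge0$, $\int\Phi\,d\pi_v\ge\Delta/k$.*

*Proof.* Let $\bar p_i$ be the mean of $p_i$ under $\pi_v$. Exchanging two coordinates shows that $\bar p_1\ge\dots\ge\bar p_k$. Hence $q:=\bar p_0\le a/k$.

In the coordinates $p_2,\dots,p_k$, the density of $\pi_v$ is nonincreasing in each variable. So $p_i$ has a nonincreasing density for $2\le i\le j$. By Khinchine's theorem (Feller, 1971, Sec. V.9), $p_i\overset d=U\zeta$, with $U$ uniform on $(0,1)$ and independent of $\zeta\ge0$. Jensen's inequality for $\zeta$ gives

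$$\mathbb E\,p_i\log p_i\ge\bar p_i\log(2\bar p_i/\sqrt e)\ge\bar p_i\log(6\bar p_i/5).$$

Apply Jensen's inequality directly for $i=0,1$, and then the log-sum inequality over $1\le i\le j$. This gives

$$\int\Phi\,d\pi_v\ge q\log q+(1-q)\log\frac{1-q}d,\qquad d=\frac56\eta+\frac1{6b_1}.$$

We claim that $\bar bd\le j$. The numbers $\delta_i=b_i-\bar b$, $1\le i\le j$, are symmetric about 0, and $|\delta_i|<\bar b/2$. Therefore

$$\bar b\eta=\sum_{i=1}^j\frac1{1-\delta_i^2/\bar b^2}\le j+\frac43\cdot\frac{j(j^2-1)}{12\bar b^2}\le j+\frac{j-1}9 .$$

Also $\bar b/b_1\le1+(j-1)/4$. The claim follows because $\frac5{54}+\frac1{24}<\frac16$.

By Gibbs' inequality, $q\log q+(1-q)\log(1-q)\ge q\log(a/k)+(1-q)\log(j/k)$. Consequently

$$\int\Phi\,d\pi_v\ge q\log\frac ak+(1-q)\log\frac{\bar b}k\ge\frac ak\log\frac ak+\frac jk\log\frac{\bar b}k\ge\frac\Delta k .\qquad∎$$

**Lemma 4.** *There are $\alpha_0>1$ and $\rho\in(0,1)$ such that the Weibull distribution function $F_*(x)=1-e^{-x^{\alpha_0}}$ satisfies $TF_*(\rho x)\ge F_*(x)$ for all $x>0$.*

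*Proof.* Let $R_1,\dots,R_k$ be independent and exponential, with rates $m+1,\dots,m+k$. Put $R=\sum_lR_l$ and $p=(R_l/R)_l$. By (1), $\mathbb P(R\le v)=G_k(1-e^{-v})$. The density of $(R,p)$ is proportional to $r^{k-1}e^{-r\lambda(p)}$.

Let $c_0=\Delta/(2k)$, and for $1/2\le\kappa\le1$ set

$$N_\kappa(p)=e^{c_0(1-\kappa)}\Big(\sum_{i=0}^jb_i^{\kappa-1}p_i^\kappa\Big)^{1/\kappa}.$$

If the parent is Weibull with exponent $1/\kappa$, then (1) shows that $W\overset d=e^{-c_0\kappa(1-\kappa)}(RN_\kappa)^\kappa$. We have $N_1=1$. The function $\partial_\kappa\log N_\kappa(p)$ is jointly continuous and equals $\Phi(p)-c_0$ at $\kappa=1$. Moreover,

$$\partial_\kappa\mathbb P(RN_\kappa\le v)=-Cv^k\int_{\mathcal P}N_\kappa^{-k}e^{-v\lambda/N_\kappa}\,\partial_\kappa\log N_\kappa\,dp .$$

We claim that the integral is positive for all $v>0$ and all $\kappa$ in some interval $[\kappa_0,1]$ with $\kappa_0<1$. Otherwise it is nonpositive along sequences $\kappa_l\to1$ and $v_l\to v\in[0,\infty]$.

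If $v<\infty$, the normalized weights $N_{\kappa_l}^{-k}e^{-v_l\lambda/N_{\kappa_l}}dp$ converge weakly to $\pi_v$. If $v=\infty$, they converge to the point mass at $(1,0,\dots,0)$, the unique minimizer of $\lambda$. This point mass is also the limit of $\pi_u$ as $u\to\infty$. In both cases the limit gives $\Phi$ a mean of at most $c_0$, which contradicts Lemma 3.

Thus $\mathbb P(RN_{\kappa_0}\le v)\ge\mathbb P(R\le v)$ for all $v$. Take $\alpha_0=1/\kappa_0$ and $\rho=e^{-c_0\kappa_0(1-\kappa_0)}$. ∎

The strict margin $\rho<1$ allows us to flatten $F_*$ near the origin.

**Lemma 5.** *There is a distribution function $F^-$ such that $TF^-\ge F^-$, $1-F^-(x)=e^{-cx^{\alpha_0}}$ for large $x$, and, for some $\alpha_1>0$,*

$$-\log F^-(x)=x^{-\gamma}+\alpha_1\log(1/x)+O(1),\qquad x\downarrow0 .$$

*Proof.* Choose $\alpha_1>\alpha_0$ with $\binom na e^{\alpha_1\theta\Delta}\ge2^k\binom nk$, and put $C_0=(1+\eta)/(1-\rho)$.

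*Step 1.* For $\varepsilon>0$, define $H_1$ by $H_1(1)=1$ and

$$yH_1'(y)/H_1(y)=\min\{\alpha_1,\ \alpha_0+\varepsilon(\log(1/y))_+\}.$$

Suppose that $\varepsilon\to0$ along a sequence, and let $y_l>0$ be arbitrary. Along a subsequence, $H_1(sy_l)/H_1(y_l)\to s^\alpha$ for all $s>0$, with some $\alpha\in[\alpha_0,\alpha_1]$. By Lemma 1,

$$T_0H_1(y_l)/H_1(y_l)\to e^{\psi(\alpha)/k}\ge e^{\psi(\alpha_0)/k}>1.$$

We can therefore fix $\varepsilon$ and $c_1\in(0,1)$ such that $T_0H_1\ge(1+2c_1)H_1$ everywhere. On some interval $(0,y_0]$ with $y_0<1$, the function $H_1$ is a multiple of $y^{\alpha_1}$.

*Step 2.* Let $H(y)=H_1(y)\exp\{-\delta(y^{-\gamma}-1)_+\}$, where $\delta>0$. For $y\le y_0/t_j$, restrict the integral defining $T_0H(y)$ to the box $\{z_i\le t_iy\}$. Lemma 2 gives

$$\big(T_0H(y)\big)^k\ge\frac{\binom na}{\binom nk}\prod_{i=0}^jH(t_iy)^{w_i}=\frac{\binom na}{\binom nk}e^{\alpha_1\theta\Delta}H(y)^k\ge\big(2H(y)\big)^k .$$

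On $[y_0/t_j,C_0]$ we have $T_0H\uparrow T_0H_1$ as $\delta\downarrow0$, uniformly by Dini's theorem. Fix $\delta$ so small that $T_0H\ge(1+c_1)H$ on $(0,C_0]$.

*Step 3.* The function $D(y)=y^{-\alpha_0}H(y)$ is a distribution function with $D(1)=1$. Let $F^-(x)=F_*(x)D(x/\sigma)$. As $\sigma\downarrow0$,

$$F^-(\sigma y)\big/\big(\sigma^{\alpha_0}H(y)\big)\to1\quad\text{uniformly on }(0,bC_0].$$

By (4) and Step 2, $TF^-\ge F^-$ on $(0,C_0\sigma]$ for small $\sigma$. Furthermore, $F^-\ge F_*(\cdot-\sigma)$. So for $x\ge C_0\sigma$, Lemma 4 gives

$$TF^-(x)\ge TF_*\big(x-(1+\eta)\sigma\big)\ge TF_*(\rho x)\ge F_*(x)\ge F^-(x).$$

A change of scale makes the coefficient of $x^{-\gamma}$ in $-\log F^-$ equal to 1. ∎

**Lemma 6.** *Let $F^+(x)=\exp\{-(x^{-\gamma/2}-K)_+^2\}$ for $x>0$, and let $x_K=K^{-2/\gamma}$. For all large $K$ we have $F^-\le F^+$ and $TF^+\le F^+$. Moreover, $TF^+(x_K)\to0$ as $K\to\infty$.*

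*Proof.* The first claim holds because $F^+=1$ on $[x_K,\infty)$, while $-\log F^-\ge x^{-\gamma}$ near 0. For the others, let $\xi=x^{-\gamma/2}\ge K$, and take $F^+$ as the parent.

On $\{W\le x\}$, the vector $S=(Z_i/x)_{i=0}^j$ lies in $\Sigma$. Put $y_i=S_i^{-\gamma/2}$, and use the inner product with weights $w_i/k$. Then $\|y\|^2=J(S)/k\ge1$. Taking the inner product with $y/\|y\|$ gives

$$\sqrt{\Xi/k}=\|(\xi y-K)_+\|\ge\xi\|y\|-K\frac{\langle\mathbf 1,y\rangle}{\|y\|}\ge\xi-K+K\Big[\|y\|-\frac{\langle\mathbf 1,y\rangle}{\|y\|}\Big].$$

The bracket is nonnegative. It could vanish only if $S=t$ and all coordinates of $S$ were equal, which is impossible. It tends to infinity when a coordinate of $S$ tends to 0. Hence it is at least some $c\in(0,1)$ independent of $K$ and $x$.

Thus $\Xi\ge k(\xi-K+cK)^2$ on $\{W\le x\}$. This bound lies between $k(\xi-K)^2+kc^2K\xi$ and $k\xi^2$. Markov's inequality and (5), with $\tau=1-\xi^{-2}$, yield

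$$TF^+(x)^k\le\mathbb P(W\le x)\le C\xi^{2j+2}e^{-kc^2K\xi}\,F^+(x)^k .$$

The factor multiplying $F^+(x)^k$ tends to 0 as $K\to\infty$, uniformly in $\xi\ge K$. ∎

Fix such a $K$, and write $\mathbb E_x$ for expectation conditional on $\{W\le x\}$.

**Lemma 7.** *Let $M>0$ and $0\le i\le j$. Uniformly over parents $F$ with $F^-\le F\le F^+$,*

$$\mathbb E_xZ_i^{-M}\le(t_ix)^{-M}\big(1+O(x^{\gamma/5})\big),\qquad x\downarrow0,$$

*and $\mathbb E_xZ_i^{-M}$ is bounded on every half-line $x\ge x_0>0$.*

*Proof.* We have $\mathbb P(W\le x)\ge G_k(TF^-(x))\ge F^-(x)^k$. The second claim follows, since $F\le F^+$ bounds $\mathbb EZ_i^{-M}$.

Let $x$ be small, and define $S$ as in Lemma 6. We have $-\log F(z)\ge z^{-\gamma}-2Kz^{-\gamma/2}$ for all $z>0$. On $\{W\le x\}$ we also have $\sum_iw_iS_i^{-\gamma/2}\le\sqrt{kJ(S)}\le J(S)$. Therefore $\Xi\ge x^{-\gamma}J(S)(1-2Kx^{\gamma/2})$. With $\tau=1-x^{\gamma/2}$, this implies

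$$\tau\Xi\ge kx^{-\gamma}-Cx^{-\gamma/2}+\tfrac12x^{-\gamma}(J(S)-k).$$

Since $\mathbb P(W\le x)\ge\exp(-kx^{-\gamma}-Cx^{-\gamma/2})$, inequality (5) gives

$$\mathbb E_x\exp\{\tfrac12x^{-\gamma}(J(S)-k)\}\le\exp(Cx^{-\gamma/2}).$$

On $\{|S-t|\le x^{\gamma/5}\}$ we have $S_i^{-M}\le t_i^{-M}(1+O(x^{\gamma/5}))$. On the complement, $J(S)-k\ge cx^{2\gamma/5}$ and $S_i^{-M}\le J(S)^{M/\gamma}\le Ce^{J(S)-k}$. So the complement contributes at most $C\exp(Cx^{-\gamma/2}-cx^{-3\gamma/5})$ to $\mathbb E_xS_i^{-M}$, which is negligible. ∎

### 2.3 Proof of the main statement

*Proof of (a).* By Lemmas 5 and 6, the iterates $F_N=T^NF^+$ decrease and stay above $F^-$. Their limit $F$ is a solution with $F^-\le F\le F^+$. This gives the asymptotics at 0, and also the finiteness of the moment generating function, since $\alpha_0>1$.

It remains to prove smoothness. For all $M,A>0$,

$$y^{-M}F(y)\le Cx^{-M}F(x),\qquad0<y\le x\le A. \tag{6}$$

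This is clear if $y\ge x/2$, or if $x$ is bounded away from 0. Otherwise it follows from $F(y)/F(x)\le e^{-cy^{-\gamma}}$.

*Step 1: existence of a density.* Let $\Lambda(x)=x^{-1/\theta}+x^{-1/\theta+\gamma/10}+C_1$, a decreasing function. For $C_1$ large and every parent $F_N$,

$$\tfrac ak\,\mathbb E_x\Lambda(Z_0)\le\Lambda(x),\qquad x>0. \tag{7}$$

For small $x$ this follows from Lemma 7, because $t_0^{-1/\theta}=k/a$ and $t_0^{\gamma/10}<1$. For the remaining $x$, the two power terms have bounded conditional expectations, which are absorbed by $(1-a/k)C_1$.

We show by induction that $G_k(F_N)$ has a density at most $C_2\Lambda G_k(F_N)$. For $N=0$ this holds with $C_2=k\gamma$, by (3). If it holds for $N$, then (3) shows that $G_a(F_N)$ has a density at most $\frac akC_2\Lambda G_a(F_N)$. So the density of $W$ at $x$ is at most

$$\tfrac akC_2\,\mathbb E\big[\Lambda(x-V);W\le x\big]\le\tfrac akC_2\,\mathbb E\big[\Lambda(Z_0);W\le x\big]\le C_2\Lambda(x)\,G_k(F_{N+1}(x)),$$

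where the last step is (7).

Letting $N\to\infty$, the increments of $\log G_k(F)$ are bounded by those of $C_2\int\Lambda$. As $F<1$, it follows that $F$ has a density $f$ with

$$f(x)\le Cx^{-1/\theta}F(x)\quad\text{on every interval }(0,A]. \tag{8}$$

Put $f_r=g_r(F)f$, and let $\nu$ be the density of $V$. Then $f_k=f_a*\nu$ is continuous, because $f_a$ is locally bounded. We may therefore take $f$ continuous on $\mathbb R$.

*Step 2: the density is locally Lipschitz.* Fix $A>0$ and $M\ge2/\theta$ with $t_j^M\ge2b^2$. Write $\nabla_hu(x)=u(x)-u(x-h)$, and let

$$\omega(h)=\sup_{0<x\le A}\frac{|\nabla_hf(x)|}{x^{-M}F(x)},\qquad h>0 .$$

By (6) and (8), $\omega$ is bounded, and for $0<x\le A$

$$\nabla_hf_r(x)=g_r(F(x))\,\nabla_hf(x)+O\big(hx^{-M}F(x)^r\big),\qquad r=a,k. \tag{9}$$

First let $x\le A/b$. The variable $Z'=b(x-W)+Z_j$ is independent of $Z_j$ and is at most $A$. Also $W\le x$ if and only if $Z_j\le Z'$. Since $f_k(x-h)=b\,\mathbb Ef(Z'-bh)$ for $h\ge0$,

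$$|\nabla_hf_k(x)|\le b\,\omega(bh)\,\mathbb E\big[(Z')^{-M}F(Z');Z'>0\big]\le b\,\omega(bh)\,G_k(F(x))\,\mathbb E_xZ_j^{-M}.$$

Now use Lemma 7, (9), and $G_k(u)/g_k(u)\sim u/k$ with $k\ge2$. They give $\delta>0$ such that, for $x\le\delta$, the ratio defining $\omega(h)$ is at most $\omega(bh)/(2b)+Ch$.

Next let $\delta\le x\le A$. Write $\nu=\nu_1+\nu_2$, where $\nu_1$ is smooth with compact support in $(0,\infty)$ and $\|\nu_2\|_{L^1}\le\varepsilon$. By (9),

$$|\nabla_hf_k(x)|\le C_\varepsilon h+\varepsilon\sup_{y\le A}|\nabla_hf_a(y)|\le C'_\varepsilon h+C\varepsilon\,\omega(h),$$

with $C$ independent of $\varepsilon$. Both $g_k(F)$ and $x^{-M}F$ are bounded below on $[\delta,A]$. So for small $\varepsilon$, the ratio defining $\omega(h)$ is at most $\omega(h)/2+Ch$ there.

Together, the two bounds give $\omega(h)\le\omega(bh)/(2b)+Ch$ for all $h>0$. Iterating this and using the boundedness of $\omega$, we get $\omega(h)\le2Ch$. Thus $f$ is locally Lipschitz on $\mathbb R$, and $|f'|\le Cx^{-M}F$ almost everywhere on $(0,A]$.

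*Step 3: higher derivatives.* Consider the following statement: $F^{(N-1)}$ is locally Lipschitz on $\mathbb R$, and for each $A$ there are $C,M$ such that $|F^{(i)}|\le Cx^{-M}F$ almost everywhere on $(0,A]$ for all $i\le N$. We have proved it for $N=2$. Assume it for some $N\ge2$.

Then $(G_a(F))^{(N)}=O(x^{-M}F^a)$, after enlarging $M$. Let $\mu$ be the law of $V-Z_j/b$. In the sense of distributions,

$$(G_k(F))^{(N+1)}=(G_a(F))^{(N)}*\mu*b^2f'(b\,\cdot).$$

This is a locally bounded function. Its modulus at $x$ is at most

$$C\iint_{y,z>0}y^{-M}F(y)^a\;z^{-M}F(z)\,\mu(dv)\,dy,\qquad z=b(x-y-v).$$

For each $y$,

$$F(y)^a\int F(z)\,\mu(dv)\le\mathbb P(Z_0\le y)\,\mathbb P(V\le x-y)\le G_k(F(x)).$$

So, as $x\downarrow0$, the region $y,z\ge x^2$ contributes $O(x^{-4M}F(x)^k)$. Elsewhere, (6) shows that one of the two bounded factors $y^{-M}F(y)^a$ and $z^{-M}F(z)$ is $O(x^{-2M}F(x^2))=O(F(x)^k)$. Hence $(G_k(F))^{(N+1)}=O(x^{-4M}F^k)$.

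Since $G_k^{-1}$ is smooth on $(0,1)$, the derivative $F^{(N)}$ is locally Lipschitz on $(0,\infty)$. By the chain rule, $(G_k(F))^{(N+1)}-g_k(F)F^{(N+1)}$ is a sum of terms $G_k^{(l)}(F)F^{(i_1)}\cdots F^{(i_l)}$ with all indices $i_1,\dots,i_l\le N$. Each such term is $O(x^{-M'}F^k)$ for some $M'$.

Dividing by $g_k(F)\asymp F^{k-1}$ gives the required bound on $F^{(N+1)}$. All these bounds tend to 0 at the origin, so the statement holds for $N+1$. Thus $F\in C^\infty(\mathbb R)$.

*Proof of (b).* Suppose that $F\in C^\infty(\mathbb R)$ is a solution. Then $F(x)=O(x^N)$ for every $N$. So for each $\alpha>0$, the ratio $F(x)/x^\alpha$ attains its maximum at some $x_\alpha>0$.

For fixed $\delta>0$ and large $\alpha$ we have $F(\delta/2)(\delta/2)^{-\alpha}>\delta^{-\alpha}$. Hence $x_\alpha\to0$, and $u_\alpha=F(x_\alpha)\to0$. Since $F(x)\le u_\alpha(x/x_\alpha)^\alpha$ everywhere, (4) and Lemma 1 give

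$$G_k(u_\alpha)\le\binom nke^{\psi(\alpha)}u_\alpha^k .$$

This is impossible for large $\alpha$, because $\Delta<0$ implies $\psi(\alpha)\to-\infty$.

*Proof of (c).* Suppose that $a^a\Pi=k^k$. If $j=1$, then $a$ and $k$ are coprime, so $a=1$, $k=2$ and $n=5$.

Let $j\ge2$. From $k^j<\Pi<(ek)^j$ we get $k<b_j<4k$. Every prime factor of $\Pi$ divides $k$, so $k+1$ is not among $b_1,\dots,b_j$. Hence $b_1>k+1>j$.

By Sylvester's theorem (see Erdős, 1934), a product of $j$ consecutive integers exceeding $j$ has a prime factor $p>j$. Such a factor of $\Pi$ divides $k$ but not $a=k-j$, so $p^k$ divides $\Pi$. As $p$ divides only one of the $b_i$, we obtain $3^k\le p^k<4k$, which is false. ∎

**Remark 1.** Let $\Delta>0$, and let $F$ be a solution whose density is the sum of its Maclaurin series. Then $F(x)\sim cx^\alpha$ at 0 for an integer $\alpha\ge1$. By (4) and Lemma 1, $\psi(\alpha)=0$, so $\alpha=1$. Thus $f(0)>0$ holds automatically, and $F$ is exponential by the theorem of Aleksić et al. (2026).

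## 3 Proof of Theorem 2

All limits are now taken along the given sequence of triples. Put $\ell=\log(n/k)$. Then $m\sim n$, $\eta\sim j/n$, and eventually $\Delta>0$.

Let $Y$ be standard exponential, and let $Y_{(r;n)}$ be an order statistic of $n$ independent copies of $Y$. Its survival function is

$$\bar G_r(v)=\sum_{i<r}\beta_i(v),\qquad\beta_i(v)=\binom ni(e^v-1)^ie^{-nv},$$

and its density is $(n-r+1)\beta_{r-1}(v)$. For $1\le i<k$,

$$\frac mk(e^v-1)\le\frac{\beta_i(v)}{\beta_{i-1}(v)}\le\frac{ne^v}i . \tag{10}$$

For a solution $F$, let $Q(v)=\inf\{x:F(x)\ge1-e^{-v}\}$, so that $Q(Y)$ has distribution function $F$.

### 3.1 Auxiliary results

**Lemma 8.** *Consider solutions with mean 1 and standard deviation $s\to0$. For fixed $0<v_1<v_2$,*

$$\liminf\ell\,\big(Q(v_2)-Q(v_1)\big)\ge v_2-v_1 .$$

*Proof.* Let $R=-\log(1-F)$ and $y=\eta(1-\sqrt s)$. By Chebyshev's inequality, $\mathbb P(V\ge y)\ge1-s\ge1/2$ eventually. If $R(x)\le v$, then

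$$\bar G_k(R(x+y))=\mathbb P(W>x+y)\ge\tfrac12\bar G_a(v).$$

By (10), $\bar G_k(v)\sim\beta_{k-1}(v)$ uniformly in $v\ge v_1$. So the hazard rate of $Y_{(k;n)}$ is $n(1+o(1))$ on $[v_1,\infty)$. Also $\prod_{i=a}^{k-1}i=j!\binom{k-1}j\ge(k/2e)^j$, and (10) gives, for $v_1\le v\le v_2$,

$$\bar G_k(v)/\bar G_a(v)\le2\beta_{k-1}(v)/\beta_{a-1}(v)\le2\,(2e^{v_2+1}n/k)^j .$$

Combining these facts, for every $v\in[v_1,v_2]$,

$$R(x)\le v\ \Longrightarrow\ R(x+y)\le v+d .$$

Here $d$ does not depend on $v$ or $x$, and $d\sim j\ell/n\sim\ell y\to0$. Start from $x=Q(v_1)-y$, and apply the implication as long as the bound stays below $v_2$. This gives $Q(v_2)-Q(v_1)\ge y\big((v_2-v_1)/d-2\big)$. ∎

For the matching construction, put

$$\mu=\frac{m+j+1}{m+1},\qquad A=\Big(\frac\mu{1-1/\ell}\Big)^3,\qquad r=\frac{\log(m/k)-4\log\ell}{1+A/2}.$$

Then $A\to1$ and $r\sim2\ell/3$.

**Lemma 9.** *Let $q(v)=(1+v/r)^{2/3}$, and let $H$ be the distribution function of $q(Y)$. For large $\ell$, we have $TH(x)\ge H(x)$ whenever $H(x)\ge\ell^{-3}$.*

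*Proof.* Take $H$ as the parent, and fix $v$ with $1-e^{-v}\ge\ell^{-3}$. We may write $Z_0=q(Y_{(a;n)})$. By concavity of $q$, the event $W>q(v)$ implies $Y_{(a;n)}>v-V/q'(v)$. The hazard rate of $Y_{(a;n)}$ is at most $m+j+1$, so

$$\mathbb P(W>q(v))\le\bar G_a(v)\,\mathbb Ee^{(m+j+1)V/q'(v)}\le\bar G_a(v)\Big(\mathbb Ee^{\mu q(Y)/q'(v)}\Big)^j .$$

Define $v'$ by $r+v'=A(r+v)$, so that $\mu/q'(v)=(1-1/\ell)/q'(v')$. The tangent to $q$ at $v'$ gives $q(Y)/q'(v')\le Y+r+A(r+v)/2$. Once $A\le2$, it follows that

$$\mathbb Ee^{\mu q(Y)/q'(v)}\le\ell\,e^{r(1+A/2)+v}=\frac mk\,\ell^{-3}e^v\le\frac mk(e^v-1).$$

By (10), $\bar G_k(v)\ge\sum_{i<a}\beta_{i+j}(v)\ge\big(\frac mk(e^v-1)\big)^j\bar G_a(v)$. Hence $\mathbb P(W>q(v))\le\bar G_k(v)$, which is the claim. ∎

### 3.2 Proof of the main statement

*Lower bound.* Suppose that along a subsequence there are solutions with mean 1 and standard deviation $s\le(1-\varepsilon)/\ell$, for some $\varepsilon>0$. Let $Y'$ be an independent copy of $Y$. Lemma 8 and Fatou's lemma give

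$$\liminf\ell^2s^2=\liminf\tfrac12\,\mathbb E\big[\ell\,(Q(Y)-Q(Y'))\big]^2\ge\tfrac12\,\mathbb E(Y-Y')^2=1,$$

a contradiction.

*Upper bound.* In Lemma 6, choose $K$ so large that $TF^+(x_K)<\ell^{-3}$. Let $F=\lim F_N$ be the smooth solution of Subsection 2.3; it satisfies $F(x_K)<\ell^{-3}$. Rescale $F$ and all $F_N$ by a common factor so that $F(1)=\ell^{-3}$. Then $F_0=1$ on $[1,\infty)$, while $H=0$ on $(-\infty,1]$. So $F_0\ge H$.

Suppose that $F_N\ge H$.

- Where $H\ge\ell^{-3}$, Lemma 9 gives $F_{N+1}\ge TH\ge H$.
- Where $0<H<\ell^{-3}$, we have $x>1$, and so $F_{N+1}(x)\ge F(1)>H(x)$.

By induction, $F\ge H$. In other words, $Q(v)\le q(v)\le1+2v/(3r)$.

Put $D(v)=\ell(Q(v)-1)$. We have shown that $D(v)\le(1+o(1))v$ uniformly in $v$. Moreover, $D\ge-\ell$, and $D(v)\ge0$ when $1-e^{-v}>\ell^{-3}$. So the negative part of $D(Y)$ has second moment at most $1/\ell$.

In particular, the mean of $F$ tends to 1 and its standard deviation is $O(1/\ell)$. Lemma 8 therefore applies after normalizing the mean. It gives $\liminf D(v)\ge v-v_1$ for every $0<v_1<v$, and hence $D(v)\to v$. By dominated convergence for the positive part, $D(Y)\to Y$ in $L^2$. This proves the convergence in distribution, and shows that the coefficient of variation of $F$ is asymptotic to $1/\ell$. ∎

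## 4 Conclusion and outlook

Identities such as (2) are used to build tests of exponentiality, by estimating a discrepancy between the laws of the two sides (see Nikitin, 2017, and Aleksić et al., 2026). When $\Delta>0$, every such discrepancy vanishes at a non-exponential law that has a smooth density and all exponential moments.

By Theorem 2, as $n/k\to\infty$ these laws can be chosen to concentrate at a positive point. Their total variation distance from the exponential family then tends to 1. A consistency claim for a test based on a single identity (2) with $\Delta>0$ must therefore exclude them, and smoothness and moment conditions alone do not.

Our examples vanish at the origin together with all their derivatives, so they say nothing about non-analytic densities with $f(0)>0$. We have not decided whether a solution in $C^\infty(\mathbb R)$ exists for $(j,k,n)=(1,2,5)$, or whether the solution in Theorem 1(a) is unique.
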